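# Necessary Conditions without Convexification of the Constraint Gradients in Unilateral Control Problems

Claude

*Autonomous unpublished manuscript*

We prove a maximum principle for control problems with unilateral (state) constraints, bounded dynamics, and data that are Lipschitz-continuous in the state. In the theorems of Warga, Clarke, and Vinter, the gradient that accompanies the measure multiplier is only known to lie in a convex hull. We replace this hull by two sets, in general nonconvex, computed from any first-order upper approximation of the constraint along the optimal trajectory. On the absolutely continuous part of the measure, the gradient is a limiting subgradient of the approximation at the same instant. On the singular part we also admit neighboring instants and gradients of mountain-pass type, and an example shows that the latter cannot be omitted. Where the constraint has a directional derivative that is attained uniformly along the trajectory, the convex hull can be deleted from Warga's condition on the constraint gradients, for all derivate containers at once. The adjoint inclusion keeps its usual convexified form.

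## 1. Introduction

We study the problem of minimizing $h^0(y(t_0),y(t_1))$ subject to

$$\dot y(t)=f(t,y(t),u(t))\quad\text{a.e. in }T=[t_0,t_1],\tag{1.1}$$
$$(y(t_0),y(t_1))\in A,\tag{1.2}$$
$$u(t)\in U(t)\quad\text{a.e. in }T,\tag{1.3}$$
$$a^i(t,y(t))\le0\quad(t\in T,\ i=1,\dots,m),\tag{1.4}$$

with data that are Lipschitz-continuous in the state. For the relaxed version of such a problem, Warga [15, Theorems 2.2 and 2.3] found a minimizer $\bar y$ and necessary conditions in which the $i$th constraint contributes a vector measure $\gamma^i\omega^i$. Here $\omega^i\ge 0$ and

$$\gamma^i(t)\in\bigcap_{\epsilon>0}\overline{\rm co}\bigcup_{|\tau-t|\le\epsilon}\Lambda^\epsilon a^i(\tau,\bar y(t))\qquad\omega^i\text{-a.e.},\tag{1.5}$$

where $\Lambda^\epsilon a^i$ is a derivate container.

Vinter and Pappas [14] and Clarke [2, Section 5.2] used smaller convex sets. The standard result is now [13, Theorem 9.3.1], in which the transversality condition is free of convex hulls but the condition on $\gamma^i$ is not. To our knowledge, the later versions, among them [1, 8, 12], all keep a convex set at this place.

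The convex hull has two costs. It cancels the advantage of a nonconvex container. Moreover, if it contains $0$ at a single contact time, a Dirac measure satisfies all the conditions, whether or not $\bar y$ is optimal.

We obtain conditions on $\gamma^i$ that involve no convex hull. They are stated in terms of a positively homogeneous upper approximation $b^i$ of the constraint, which always exists. Convex approximations are classical [4], and a particular one gives [13, Theorem 9.3.1] for bounded dynamics with a common Lipschitz constant. What is new is that $b^i$ may be nonconvex and that its nonconvexity survives in the conclusion. Under a uniformity condition on the directional derivative, the conclusion can be expressed through $a^i$ itself.

The hull in (1.5) comes from a weak limit of multipliers, and weak limits convexify pointwise conditions [9]. We therefore select the multiplier differently, as a generic extreme point of a minimal convex set of measures. The use of continuity points among extreme points goes back to Namioka [10]. In finite dimensions, limiting multipliers were derived from tangent cones in [5], and by an extremal choice among multipliers in [6]. Our connectedness condition is a quantitative relative of Hofer's description of mountain-pass points [7].

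Section 2 contains Theorems 2.2 and 2.3 and two examples. Section 3 contains the proofs.

## 2. Necessary Conditions

**2.1. Definitions and Assumptions.** Norms in $\mathbb R^n$ are Euclidean. For a Lipschitz-continuous $g$, the limiting subdifferential $\partial g(v)$ consists of the limits of Fréchet subgradients at points tending to $v$. Thus ${\rm co}\,\partial g(v)$ is Clarke's generalized gradient. We write $N_A$ for the limiting normal cone. We assume, for some $c>0$:

(a) the graph of $t\mapsto U(t)\subset\mathbb R^{n'}$ and each $f(\cdot,v,\cdot)$, $v\in\mathbb R^n$, are Lebesgue $\times$ Borel measurable;

(b) $|f|\le c$, and $f(t,\cdot,u)$, $h^0$, $a^i(t,\cdot)$ have the Lipschitz constant $c$;

(c) $A\subset\mathbb R^{2n}$ is closed, and each $a^i$ is upper semicontinuous on $T\times\mathbb R^n$.

A *process* is a pair $p=(y,u)$, with $y$ absolutely continuous and $u$ measurable, that satisfies (1.1)–(1.3). Its cost is denoted by $h^0(p)$. The processes form a complete metric space under

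$$d(p,p')=|y(t_0)-y'(t_0)|+{\rm meas}\{t\mid u(t)\ne u'(t)\},$$

and $p\mapsto y$ is Lipschitz-continuous into $C(T,\mathbb R^n)$. We fix a process $\bar p=(\bar y,\bar u)$ satisfying (1.4). It is a *local minimizer* if it minimizes the cost among the $d$-nearby processes satisfying (1.4).

*Remark.* The relaxed problem of [15] has this form. Take $A=A_0\times(h^1)^{-1}(A_1)$, identify the compact control space with a Borel subset of $\mathbb R$, and use $n+1$ control values with their weights as the new control. Only the values of the data near $\bar y$ matter. Our theorems therefore apply to every minimizing relaxed solution, whose existence is proved in [15], as well as to ordinary minimizers.

Let $l\ge0$ and let $\nu$ be an $\mathbb R^n$-valued Radon measure on $T$. An absolutely continuous $q:T\to\mathbb R^n$ is *adjoint to* $(l,\nu)$ if, with $k(t)=q(t)+\nu([t,t_1])$,

$$-\dot q(t)\in{\rm co}\,\partial[k(t)\cdot f(t,\cdot,\bar u(t))](\bar y(t))\quad\text{a.e.},$$
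$$k(t)\cdot f(t,\bar y(t),\bar u(t))=\min_{u\in U(t)}k(t)\cdot f(t,\bar y(t),u)\quad\text{a.e.},$$
$$(-k(t_0),q(t_1))\in(l\,\partial h^0+N_A)(\bar y(t_0),\bar y(t_1)).$$

Let $T^i$ be the set of $t$ for which $(t,\bar y(t))$ is a limit of points where $a^i>0$. This set is compact, and $a^i(t,\bar y(t))=0$ on it.

An *upper approximation* of the $i$th constraint is an upper semicontinuous $b:T^i\times\mathbb R^n\to\mathbb R$ with two properties:

- each $b(t,\cdot)$ is positively homogeneous with the Lipschitz constant $c$;
- $b(t,w)\ge0$ whenever there are $\tau_j\to t$, $\epsilon_j\downarrow0$, $w_j\to w$ with $a^i(\tau_j,\bar y(\tau_j)+\epsilon_jw_j)>0$.

The principal example is the *envelope*

$$\tilde a^i(t,w)=\limsup_{\tau\to t,\ \epsilon\downarrow0}\epsilon^{-1}a^i(\tau,\bar y(\tau)+\epsilon w),$$

where $\tau=t$ is allowed.

Let $0<\kappa\le1$. A continuous $g:\mathbb R^n\to\mathbb R$ is *$\kappa$-steep* if

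$$\min_{|w'-w|\le r}g(w')\le g(w)-\kappa r\qquad(w\in\mathbb R^n,\ r>0).$$

It is *$\kappa$-passable* if, in addition, any two points $w,w'$ of any set $\{g<\ell\}$ can be joined by a path in that set which stays within $|w-w'|/\kappa$ of $w$.

For $t\in T^i$ we define $\Gamma b(t)\subset\mathbb R^n$ through its complement:

> $\gamma\notin\Gamma b(t)$ if, for some $\kappa$, the function $w\mapsto b(\tau,w)-\gamma\cdot w$ is $\kappa$-passable for all $\tau\in T^i$ with $|\tau-t|\le\kappa$.

By (3.1.1) below, steepness fails exactly at the limiting subgradients. The set $\Gamma b(t)$ also records the slopes for which a ridge separates two valleys. It need not be convex: for $b(t,w)=-|w|$ and $n\ge2$ it is the unit sphere.

Finally, let $\lambda$ be any finite positive Borel measure on $T$, fixed in advance. We write $\omega_\lambda$ for the part of a measure $\omega$ that is absolutely continuous with respect to $\lambda$. A useful choice of $\lambda$ is Lebesgue measure plus atoms at a given countable set, such as the isolated contact times.

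**Theorem 2.2.** *Assume (a)–(c). Let $\bar p$ be a local minimizer, and let $b^1,\dots,b^m$ be upper approximations of the constraints. Then there exist $l_0\ge0$, positive Radon measures $\omega^i$ supported on $T^i$, bounded Borel functions $\gamma^i:T\to\mathbb R^n$, and an absolutely continuous $q$ such that*

$$l_0+\|q\|_\infty+\textstyle\sum_i\omega^i(T)>0;\tag{1}$$
$$q\text{ is adjoint to }\big(l_0,\textstyle\sum_i\gamma^i\omega^i\big);\tag{2}$$
$$\gamma^i(t)\in\partial b^i(t,\cdot)(0)\qquad\omega^i_\lambda\text{-a.e.};\tag{3}$$
$$\gamma^i(t)\in\Gamma b^i(t)\qquad\omega^i\text{-a.e.}\tag{4}$$

The second theorem relates (3) and (4) to the function $a^i$. We fix $i$ and write $a$, $T'$ for $a^i$, $T^i$.

Let $Q(t)$ be the convex hull of all limits of vectors $\gamma_j\in\partial a(\tau_j,\cdot)(v_j)$ with $(\tau_j,v_j)\to(t,\bar y(t))$. It is contained in the set (1.5). Clarke's set $Q^>(t)$, used in [13], is defined in the same way with the added requirement $a(\tau_j,v_j)>0$. We put $b^>(t,w)=\max\{\gamma\cdot w\mid\gamma\in Q^>(t)\}$.

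In the spirit of [16], we call a closed set $\Lambda$ a *derivate container for $a$ at $(t,v)$* if it has the following property. For each $\delta>0$ there is a neighborhood of $v$ on which every $a(\tau,\cdot)$, for $\tau$ near $t$, is a uniform limit of $C^1$ functions whose gradients lie within $\delta$ of $\Lambda$. Mollifying the factors of a composition, as in [15, 3.4, Step 2], shows that

$$\bigcap_{\epsilon>0}{\rm closure}\bigcup_{|\tau-t|\le\epsilon}\Lambda^\epsilon a(\tau,\bar y(t))\tag{2.2.1}$$

is a derivate container at $(t,\bar y(t))$. This is the set (1.5) without the convex hull.

We call $t\in T'$ *steady* if

$$\tilde a(t,w)=\lim_{\epsilon\downarrow0}\epsilon^{-1}a(t,\bar y(t)+\epsilon w)\qquad(w\in\mathbb R^n).$$

For example, suppose that $a=g\circ\Phi$ near the trajectory over an open interval, where $g$ is Lipschitz-continuous and positively homogeneous, $\Phi$ and $D_v\Phi$ are continuous, and $\Phi(t,\bar y(t))=0$. Then all points of $T'$ in that interval are steady.

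In particular, let $a$ be formed by maxima and minima from finitely many $C^1$ functions $\phi_j$. Then a point of $T'$ is steady whenever the signs $(+,0,-)$ of the $\phi_j(t,\bar y(t))$ are constant near it. These signs are locally constant on an open dense subset of $T$.

**Theorem 2.3.** *Assume (a)–(c), and let $t\in T'$.*

(i) *Both $b^>$ and $\tilde a$ are upper approximations, and $\Gamma b^>(t)\subset Q^>(t)$, $\Gamma\tilde a(t)\subset Q(t)$.*

(ii) *If $t$ is steady, then $\partial\tilde a(t,\cdot)(0)\subset\partial a(t,\cdot)(\bar y(t))$.*

(iii) *If all points of $T'$ near $t$ are steady, then $\Gamma\tilde a(t)$ is contained in every derivate container for $a$ at $(t,\bar y(t))$.*

Thus Theorem 2.2, applied with $b^>$, gives the condition of Clarke and Vinter. Applied with the envelopes, it gives (1.5) at $\omega^i$-almost all times. On the interior of the steady times, the same multipliers satisfy the inclusion with (2.2.1) in place of (1.5), for all representations of $a^i$. At $\omega^i_\lambda$-almost all steady times, $\gamma^i(t)$ is a limiting subgradient of $a^i(t,\cdot)$.

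The last conclusion cannot in general be obtained by choosing one convex approximation. Take $\bar y=0$ and $a=v^3+r\cos3\theta$, where $(r,\theta)$ are the polar coordinates of $(v^1,v^2)$. Then $\partial a(0)$ is a curve containing no segment, and $\{a\le0\}$ contains no half-space. Hence no convex upper approximation has its subdifferential inside $\partial a(0)$.

**2.4. Example.** Let $T=[0,1]$, $\dot y^j=u^j\in[-1,1]$ for $j=1,2,3$, and $\dot y^4=y^1$. The endpoints are free, the cost is $y^4(1)-y^4(0)$, and the constraint is

$$a(v)=\big|\,|v^1|+v^2\big|+\tfrac12v^1-|v^3|\le0.$$

The first two terms form a function that Warga used to compare containers with generalized gradients. We test $\bar y=0$, $\bar u=0$.

The eight vectors $(\frac12\pm1,\pm1,\pm1,0)$ are outward normals to faces of the constraint set, and they belong to $Q^>(t)$. Hence $0\in Q^>(t)$, and the conditions of [2, 13, 14, 15] hold trivially.

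Every time is steady, and

$$\Lambda=\{(\tfrac12+s_1s_2,\ s_2,\ s_3,\ 0)\mid s_1,s_2,s_3\in[-1,1]\}$$

is a derivate container that does not contain $0$. Every element of $\partial a(0)$ has third coordinate $\pm1$.

Let $\lambda$ be Lebesgue measure. Relation (2) forces $\gamma\omega=(-l_0,0,0,0)\,dt$. By (4), $\omega$ has no singular part, and by (3) it has no absolutely continuous part. Then $l_0=0$ and $q=0$, contrary to (1). So Theorem 2.2 shows that $\bar p$ is not a local minimizer.

**2.5. Example.** Relation (3) cannot be extended to all of $\omega$. Let $T=[0,3]$, $y=(x,z)$, $\dot x=u\in[-1,1]$, $\dot z=0$, with free endpoints, cost $-z(3)$, and

$$a(t,x,z)=z+\min\{x+(t-2)^+,\ -x+(1-t)^+\}.$$

A small feasible trajectory with $z>0$ would have $x(0)<0<x(3)$, and it would violate the constraint when $x=0$. Hence $\bar y=0$, $\bar u=0$ is a local minimizer.

Relations (1) and (2) force $\omega\ne0$ and make the first coordinate of $\gamma$ vanish $\omega$-a.e. However, the only limiting subgradients of $a(\tau,\cdot)$ or $\tilde a(\tau,\cdot)$, at any time and point, are $(\pm1,1)$. The theorem is satisfied by a Dirac measure at any $t\in(1,2)$ that is not an atom of $\lambda$, with $\gamma=(0,1)$. Indeed, $\tilde a(t,w)-\gamma\cdot w=-|w^1|$ is negative on a disconnected set.

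Nor can $a$ replace $\tilde a$ in (3) at times that are not steady. Let $T=[-1,1]$, $\dot x=\dot z=0$, with free endpoints, cost $-z(1)$, constraint $z-|x-t|\le0$, and $\lambda=\delta_0$. At the local minimizer $\bar y=0$ we have $T'=\{0\}$ and $\tilde a(0,w)=w^2$. The first coordinate of $\gamma(0)$ must vanish, while $\partial a(0,\cdot)(0)=\{(\pm1,1)\}$.

## 3. Proofs

**3.1. Notation and Known Results.** We write $|\nu|$ for the total variation of a measure $\nu$. The Hilbert space $H$ consists of the absolutely continuous $x:T\to\mathbb R^n$ with

$$\|x\|_H^2=|x(t_0)|^2+\int_T|\dot x|^2\,dt<\infty.$$

Its closed balls are compact in $C(T,\mathbb R^n)$.

We denote by $\mathcal W$ the set of all limits in $\mathbb R\times C(T,\mathbb R^n)$ of sequences

$$\epsilon_j^{-1}\big(h^0(p_j)-h^0(\bar p),\ y_j-\bar y\big),$$

where $\epsilon_j\downarrow0$ and the processes $p_j=(y_j,u_j)$ tend to $\bar p$. Clearly $(0,0)\in\mathcal W$.

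If $g$ is Lipschitz-continuous and positively homogeneous, and $0<\kappa\le1$, then

$${\rm dist}(0,\partial g(0))>\kappa\ \Longrightarrow\ g\text{ is }\kappa\text{-steep}\ \Longrightarrow\ {\rm dist}(0,\partial g(0))\ge\kappa.\tag{3.1.1}$$

The second implication follows from the definition of a Fréchet subgradient. For the first, suppose that steepness fails at $(w,r)$. For small $\eta>0$, the function $g(w')+\kappa(|w'-w|^2+\eta^2)^{1/2}$ attains its minimum over $|w'-w|\le r$ at an interior point. There $g$ has a Fréchet subgradient of norm at most $\kappa$, and by homogeneity it belongs to $\partial g(0)$.

We shall use the nonsmooth maximum principle without state constraints ([3, Theorem 22.26], [13, Theorem 6.2.1]) in the following form. Let a process $(y,u)$ be a $d$-local minimizer, among all processes, of $g(y(t_0),y(t_1))+\int_TL(t,y,u)\,dt$. Assume that $g$ is Lipschitz-continuous and that $L$ is measurable as in (a), and bounded and uniformly Lipschitz-continuous in the state on bounded sets of states. Then there are $e\ge0$ and an absolutely continuous $\hat q$, not both zero, such that:

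- $-\dot{\hat q}\in{\rm co}\,\partial_v(\hat q\cdot f+eL)$ a.e. along $(y,u)$;
- $u(t)$ minimizes $\hat q(t)\cdot f(t,y(t),\cdot)+eL(t,y(t),\cdot)$ over $U(t)$ a.e.;
- $(-\hat q(t_0),\hat q(t_1))\in(e\,\partial g+N_A)(y(t_0),y(t_1))$.

The cited theorems cover strong local minima. A $d$-local minimum becomes one when we adjoin a state coordinate that records the time spent away from $u$. The adjoint variable of this coordinate vanishes.

**Lemma 3.2.** *Let $X$ be a separable Banach space, $S\subset X$ nonempty, and $C_0\subset X^*$ nonempty, convex, and weak star compact. Suppose that*

$$\max_{\mu\in C_0}\langle\mu,x\rangle\ge0\qquad(x\in S).\tag{3.2.1}$$

*Let $\Phi_1,\Phi_2,\dots$ be real-valued, weak star lower semicontinuous functions on $C_0$. Call "fine" the weakest topology on $C_0$ that contains the weak star topology and makes every $\Phi_j$ continuous.*

*Call $V\subset C_0$ "removable" if there is $\kappa>0$ such that, for every $x\in S$ and $r>0$, some $x'\in S$ satisfies*

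$$\|x'-x\|\le r,\qquad\langle\mu,x'-x\rangle\le-\kappa r\quad(\mu\in V).$$

*Then some $\mu_0\in C_0$ has no removable fine neighborhood.*

*Proof. Step 1.* Write $\sigma_C(x)=\max_{\mu\in C}\langle\mu,x\rangle$. Consider the nonempty compact convex sets $C\subset C_0$ with $\sigma_C\ge0$ on $S$. By compactness, the intersection of a chain of such sets is again one. Zorn's lemma gives a minimal one, $C$.

The set $C$ is metrizable, so its extreme points form a $G_\delta$ [11, Proposition 1.3]. Let $E$ be their closure. Each $\Phi_j|_E$ is continuous at the points of a dense $G_\delta$ subset of $E$. By Baire's theorem, there is an extreme point $\mu_0$ of $C$ at which all the $\Phi_j|_E$ are continuous.

*Step 2.* Suppose that a fine neighborhood $V$ of $\mu_0$ is removable. Then $V\supset E\cap O$ for some weak star open $O\ni\mu_0$. We have $\sigma_C=\sigma_E$. If $E\subset O$, then $0\le\sigma_C(x')\le\sigma_C(x)-\kappa r$, which is false for large $r$. Hence $C'=\overline{\rm co}(E\setminus O)$ is nonempty.

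Let $M>0$ bound the norms of the elements of $C$. For $x\in S$ and $r>0$,

$$0\le\sigma_C(x')\le\max\{\sigma_C(x)-\kappa r,\ \sigma_{C'}(x)+Mr\}.$$

Letting $r$ decrease to $\sigma_C(x)/\kappa$, we obtain $\kappa\sigma_{C'}(x)+M\sigma_C(x)\ge0$.

By minimality, the subset $(\kappa C'+MC)/(\kappa+M)$ of $C$ equals $C$. Since $\mu_0$ is extreme in $C$, it belongs to $C'$ and is extreme there. Milman's theorem [11, Proposition 1.5] gives $\mu_0\in E\setminus O$, a contradiction. Q.E.D.

**Lemma 3.3.** *Suppose that no nonzero $q$ is adjoint to $(0,0)$ and that no $q$ is adjoint to $(l,\nu)$. Then there is $\kappa>0$ with the following property. For all $(\alpha,w)\in\mathcal W$ and $r>0$ there is $(\beta,x)\in\mathbb R\times H$ such that $(\alpha+\beta,w+x)\in\mathcal W$ and*

$$\|x\|_H\le r,\qquad|\beta|\le2c\|x\|_\infty,\qquad l\beta+\int x\cdot d\nu\le-\kappa r.$$

*Proof. Step 1.* Put $J(p)=l\,h^0(p)+\int y\cdot d\nu$. It suffices to find $\kappa>0$ for which the following holds.

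$(*)$ Whenever $d(p,\bar p)<\kappa$, $0<s<\kappa$, and $\delta>0$, there are a process $p'$ and $x\in H$ with

$$d(p',p)\le s,\quad\|x\|_H\le s,\quad\|y'-y-x\|_\infty\le\delta,\quad J(p')\le J(p)-\kappa s.$$

Indeed, let $(p_j,\epsilon_j)$ generate $(\alpha,w)$. For large $j$, apply $(*)$ to $p_j$ with $s=r\epsilon_j$ and $\delta=\epsilon_j^2$, obtaining $(p_j',x_j)$. Along a subsequence, $x_j/\epsilon_j$ converges uniformly to some $x$, and $(h^0(p_j')-h^0(p_j))/\epsilon_j$ converges to some $\beta$. This pair has the required properties.

*Step 2.* Suppose that $(*)$ fails for each $\kappa=1/j$, with data $p_j,s_j,\delta_j$. On the complete space of pairs $(p,x)$ with $d(p,p_j)\le s_j$ and $\|x\|_H\le s_j$, define

$$F_j(p,x)=J(p)+N_j\int_T|y-y_j-x|^2\,dt.$$

The functions $y-y_j-x$ are equicontinuous. Hence the integral has a positive lower bound over the pairs with $\|y-y_j-x\|_\infty>\delta_j$. For the other pairs, the failure of $(*)$ gives $J(p)>J(p_j)-s_j/j$. Since $J$ is bounded on this space, a large $N_j$ ensures that $F_j\ge F_j(p_j,0)-s_j/j$.

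By Ekeland's variational principle, there is a pair $(p_j',x_j)$ with $d(p_j',p_j)+\|x_j\|_H\le s_j/2$ that minimizes

$$F_j(p,x)+(2/j)\big[d(p,p_j')+\|x-x_j\|_H\big].$$

Put $G_j(t)=2N_j\int_t^{t_1}(y_j'-y_j-x_j)\,d\tau$. Varying $x$ alone and integrating by parts, we find that

$$|G_j(t_0)|^2+\int_T|G_j|^2\,dt\le(2/j)^2.\tag{3.3.1}$$

*Step 3.* We now vary $p$ alone. With $M(t)=\nu([t,t_1])$,

$$\int y\cdot d\nu=M(t_0)\cdot y(t_0)+\int_TM(t)\cdot f(t,y(t),u(t))\,dt.$$

So the maximum principle of 3.1 applies at $p_j'$ and gives $(e_j,\hat q_j)\ne0$. Set

$$q_j=\hat q_j-e_jG_j,\qquad k_j=q_j+e_j(G_j+M),$$

and normalize so that $e_j+\|q_j\|_\infty=1$. Then, for almost all $t$,

$$-\dot q_j(t)\in{\rm co}\,\partial[k_j(t)\cdot f(t,\cdot,u_j'(t))](y_j'(t)),$$
$$k_j(t)\cdot f(t,y_j'(t),u_j'(t))\le k_j(t)\cdot f(t,y_j'(t),u)+2/j\qquad(u\in U(t)).$$

Moreover, $(-k_j(t_0),q_j(t_1))$ lies within $2/j$ of $(e_jl\,\partial h^0+N_A)(y_j'(t_0),y_j'(t_1))$.

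We have $p_j'\to\bar p$. By (3.3.1) and $|\dot q_j|\le c|k_j|$, the $\dot q_j$ are bounded in $L^2$. We may therefore pass to a subsequence along which:

- $e_j\to e$, $q_j\to q$ uniformly, and $\dot q_j\to\dot q$ weakly in $L^2$;
- $k_j\to q+eM$ at $t_0$ and almost everywhere;
- for almost every $t$, $u_j'(t)=\bar u(t)$ for all large $j$.

The right side of the adjoint inclusion is convex and upper semicontinuous in the costate and the state, so Mazur's lemma allows us to pass to the limit in it. The other two relations pass to the limit directly.

Thus $q$ is adjoint to $(el,e\nu)$, and $e+\|q\|_\infty=1$. If $e=0$, this contradicts the first hypothesis. If $e>0$, then $q/e$ contradicts the second. Q.E.D.

For an upper approximation $b$ defined on $T'\times\mathbb R^n$, let

$$\mathcal E(b)=\{(z,\rho)\in C(T,\mathbb R^n\times\mathbb R)\mid b(t,z(t))<\rho(t)\text{ for all }t\in T'\}.$$

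**Lemma 3.4.** *Let $|\gamma|\le c+1$, $0<\kappa\le1$, and $R=3(2c+1)/\kappa$. Let $I$ be relatively open in $T$, and let $F\subset I\cap T'$ be compact. Suppose that $g_t(w)=b(t,w)-\gamma\cdot w$ is $\kappa$-steep for each $t\in F$.*

*Then, for all $(z,\rho)\in\mathcal E(b)$, $r>0$, and $\eta>0$, there are a compact $F'\subset F$ with $\lambda(F\setminus F')\le\eta$ and continuous $\zeta:T\to\mathbb R^n$, $\psi:T\to\mathbb R$, vanishing outside $I$, such that*

$$|\zeta|\le R,\qquad|\psi|\le R,\qquad\psi=-\kappa\ \text{ on }F',$$
$$(z+r\zeta,\ \rho+r\gamma\cdot\zeta+r\psi)\in\mathcal E(b).$$

*If $g_t$ is $\kappa$-passable for each $t\in F$, then we may take $F'=F$.*

*Proof. Step 1.* Put $\ell=\rho-\gamma\cdot z$, so that $g_t(z(t))<\ell(t)$ on $T'$. Define

$$O(t)=\{\xi\mid g_t(z(t)+r\xi)<\ell(t)-\kappa r\}\quad(t\in F),\qquad O(t)=\mathbb R^n\quad(t\in T\setminus F).$$

The graph of $O$ is open because $b$ is upper semicontinuous. By steepness, each $O(t)$ meets the closed unit ball. Compactness then gives a partition $t_0=s_0<\dots<s_N=t_1$ and vectors $\xi_j$ such that $|\xi_j|\le1$ and $\xi_j\in O(t)$ on $[s_{j-1},s_j]$. Any sufficiently fine partition will do, so we may assume that no interior node is an atom of $\lambda$.

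We turn this step function into a continuous function $\xi$ by traversing a path from $\xi_j$ to $\xi_{j+1}$ during a short open interval around each interior node $s_j$. In general we use the segment, and we let $F'$ be $F$ without these intervals. If they are short enough, $\lambda(F\setminus F')\le\eta$.

In the passable case we use a path in $O(s_j)$ of norm at most $1+2/\kappa$. This path is compact and the graph of $O$ is open, so the path lies in $O(t)$ for all $t$ near $s_j$. We may then keep $F'=F$.

In either case $|\xi|\le3/\kappa$, and $\xi(t)\in O(t)$ on $F'$.

*Step 2.* Choose a continuous $\chi:T\to[0,1]$ equal to $1$ on $F'$ and to $0$ outside $I$, and put $\zeta=\chi\xi$. Since $g_t$ has the Lipschitz constant $2c+1$,

$$g_t(z(t)+r\zeta(t))<\ell(t)+rR\chi(t)\qquad(t\in T').$$

By upper semicontinuity, there is a relatively open $G$ with $F'\subset G\subset I$ such that the left side is less than $\ell(t)-\kappa r$ on $G\cap T'$. Choose a continuous $\chi':T\to[0,1]$ equal to $1$ on $F'$ and to $0$ outside $G$, and put

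$$\psi=-\kappa\chi'+(1-\chi')R\chi.$$

Then $g_t(z+r\zeta)<\ell+r\psi$ on $T'$, which is the required inclusion. Q.E.D.

**Lemma 3.5.** *Let $g:\mathbb R^n\to\mathbb R$ have the Lipschitz constant $L$. Suppose that on every ball it is a uniform limit of $C^1$ functions $g_j$ with $|\nabla g_j|\ge2\delta>0$. Then $g$ is $\kappa$-passable with $\kappa=\min\{\delta,\delta/(\delta+L)\}$.*

*Proof.* On a large ball, approximate $-\nabla g_j/|\nabla g_j|$ by a smooth field $V_j$ with $|V_j|\le1$ and $V_j\cdot\nabla g_j\le-\delta$. In time $r$, its flow moves a point by at most $r$ and lowers $g_j$ by at least $\delta r$. Letting $j\to\infty$ proves steepness.

Let $g(w),g(w')<\ell$. On the segment $[w,w']$ we have $g\le g(w)+L|w-w'|$. Move the segment by the flow for the time $L|w-w'|/\delta$. Join $w$ to $w'$ by the flow line from $w$, the moved segment, and the reversed flow line from $w'$.

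This path stays within $(1+L/\delta)|w-w'|$ of $w$. On it, $g\le\max\{g(w),g(w')\}+2\sup|g_j-g|$, which is less than $\ell$ for large $j$. Q.E.D.

**3.6. Proof of Theorem 2.2.** *Step 1.* If a nonzero $q$ is adjoint to $(0,0)$, the theorem holds with $l_0=0$ and $\omega^i=0$. We assume from now on that there is no such $q$.

We claim that each $(\alpha,w)\in\mathcal W$ satisfies either $\alpha\ge0$ or $b^i(t,w(t))\ge0$ for some $i$ and some $t\in T^i$. Let $(p_j,\epsilon_j)$ generate $(\alpha,w)$, and let $\alpha<0$. For large $j$ the process $p_j$ costs less than $\bar p$, so it violates (1.4). Along a subsequence, $a^i(\tau_j,y_j(\tau_j))>0$ for a fixed $i$, and $\tau_j\to t$. Then $t\in T^i$, and $y_j(\tau_j)=\bar y(\tau_j)+\epsilon_jw_j$ with $w_j\to w(t)$. Hence $b^i(t,w(t))\ge0$.

Let $X=\mathbb R\times C(T,\mathbb R^n\times\mathbb R)^m$ and

$$S=\big\{\big(\alpha,(w-z^i,\rho^i)_{i=1}^m\big)\ \big|\ (\alpha,w)\in\mathcal W,\ (z^i,\rho^i)\in\mathcal E(b^i)\big\}.$$

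Let $C_0\subset X^*$ consist of all $\mu=(l,(\nu^i,\omega^i)_{i=1}^m)$ such that

$$l\ge0,\quad\omega^i\ge0,\quad{\rm supp}\,\omega^i\subset T^i,\quad|\nu^i|\le c\,\omega^i,\quad l+\textstyle\sum_i\omega^i(T)=1.$$

Both sets are nonempty, and $C_0$ is convex and weak star compact.

We verify (3.2.1). If $\alpha\ge0$, take $l=1$. Otherwise choose $i,t$ as in the claim. Take $\omega^i=\delta_t$ and $\nu^i=c\,\xi\delta_t$, where $\xi$ is a unit vector in the direction of $w(t)-z^i(t)$. The pairing then equals

$$c|w(t)-z^i(t)|+\rho^i(t)>b^i(t,w(t))\ge0.$$

Call $I$ a *rational interval* if $I=T\cap(r_1,r_2)$ with $r_1,r_2$ rational. We apply Lemma 3.2 with the lower semicontinuous functions

$$\omega^i(I),\qquad|\nu^i-\gamma\omega^i|(I),\qquad|\omega^i-\theta\lambda|(I),\tag{3.6.1}$$

where $I$, $\gamma\in\mathbb R^n$, and $\theta\in\mathbb R$ are rational. By uniform approximation on $C_0$, these functions are finely continuous for all real $\gamma$ and $\theta$ as well.

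We obtain $\mu_0=(l_0,(\nu_0^i,\omega_0^i)_i)$ with no removable fine neighborhood. Write $\nu_0^i=\gamma^i\omega_0^i$, with $\gamma^i$ Borel and $|\gamma^i|\le c$. We shall show that $l_0,\omega_0^i,\gamma^i$ are the required multipliers. Relation (1) follows from the definition of $C_0$.

*Step 2. Proof of (2).* Suppose that no $q$ is adjoint to $(l_0,\sum_i\nu_0^i)$. The set

$$K=\{(\beta,(x,0)_{i=1}^m)\mid\|x\|_H\le1,\ |\beta|\le2c\|x\|_\infty\}$$

is compact in $X$. By Lemma 3.3, we can add to any point of $S$ an element of $rK$ so that the sum lies in $S$ and the pairing with $\mu_0$ decreases by at least $\kappa r$.

Since $K$ is compact and $C_0$ is bounded, the set of $\mu\in C_0$ with $|\langle\mu-\mu_0,\cdot\rangle|<\kappa/2$ on $K$ is a weak star neighborhood of $\mu_0$. Rescaling $r$ by a constant shows that it is removable, a contradiction.

*Step 3. A basic estimate.* We now fix $i$, omit it from the notation, and write $\gamma_0$, $T'$ for $\gamma^i$, $T^i$. Given $\kappa$, let $R$ be as in Lemma 3.4 and put $\delta=\kappa/(6R)$.

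Apply the modification of Lemma 3.4 to the $i$th pair $(z,\rho)$ of a point of $S$. The new point lies in $S$, at a distance bounded by $r$ times a constant that depends only on $c$ and $\kappa$. The pairing with $\mu\in C_0$ changes by

$$r\Big[-\int\zeta\cdot d(\nu-\gamma\omega)+\int\psi\,d\omega\Big]\le r\big[R|\nu-\gamma\omega|(I)+(R+\kappa)\,\omega(I\setminus F')-\kappa\,\omega(I)\big].$$

This is at most $-r\kappa\,\omega_0(I)/4$ provided that

$$\omega(I)>\tfrac12\omega_0(I)>0,\qquad|\nu-\gamma\omega|(I)<\delta\,\omega(I),\tag{3.6.2}$$
$$\omega(I\setminus F')<\delta\,\omega(I).\tag{3.6.3}$$

We therefore reach a contradiction if (3.6.2) and (3.6.3) hold throughout a fine neighborhood of $\mu_0$ that does not depend on $(z,\rho)$ or $r$.

*Step 4. Proof of (4).* Suppose that (4) fails. Then there is a Lebesgue point $t\in{\rm supp}\,\omega_0$ of $\gamma_0$, relative to $\omega_0$, such that $\gamma=\gamma_0(t)\notin\Gamma b(t)$. Take $\kappa$ from the definition of $\Gamma b(t)$.

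The measure $\mu_0$ satisfies (3.6.2) for all small open intervals centered at $t$. By approximation from inside, it does so for some rational interval $I\subset(t-\kappa,t+\kappa)$. Choose a rational interval $I_1$ with $\bar I_1\subset I$ such that $\omega=\omega_0$ satisfies

$$\omega(I_1)>(1-\delta)\,\omega(I).\tag{3.6.4}$$

By (3.6.1), the inequalities (3.6.2) and (3.6.4) define a fine neighborhood of $\mu_0$. The passable case of Lemma 3.4 applies with $F'=F=\bar I_1\cap T'$. Since each $\omega$ is supported on $T'$, (3.6.4) implies (3.6.3). This is the desired contradiction.

*Step 5. Proof of (3).* For rational $\gamma$ and $\kappa$, let $B(\gamma,\kappa)$ be the set of $\tau\in T'$ for which $w\mapsto b(\tau,w)-\gamma\cdot w$ is $\kappa$-steep. It is a Borel set, because steepness can be tested with rational points and radii. Let $\theta_0$ be the density of $(\omega_0)_\lambda$ with respect to $\lambda$, and write $I_h=T\cap(t-h,t+h)$.

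Suppose that (3) fails. By the differentiation theorem for Radon measures on the line, there is $t\in T'\cap{\rm supp}\,\lambda$ with the following properties:

- $\theta=\theta_0(t)>0$ and $\gamma_0(t)\notin\partial b(t,\cdot)(0)$;
- $t$ is a point of $\lambda$-density one of every $B(\gamma,\kappa)$ that contains it;
- $|\omega_0-\theta\lambda|(I_h)+|\nu_0-\theta\gamma_0(t)\lambda|(I_h)=o(\lambda(I_h))$ as $h\downarrow0$.

Choose a rational $\kappa\in(0,1]$ with $2\kappa<{\rm dist}(\gamma_0(t),\partial b(t,\cdot)(0))$. Then choose a rational $\gamma$ with $|\gamma-\gamma_0(t)|<\delta$. Since $\delta<\kappa$, (3.1.1) shows that $t\in B=B(\gamma,\kappa)$.

For small $h$ and $I=I_h$, the measure $\mu_0$ satisfies (3.6.2) and

$$|\omega_0-\theta\lambda|(I)+\theta\lambda(I\setminus B)<\delta\,\omega_0(I).$$

By approximation from inside, the same holds for some rational interval $I$. By regularity of $\lambda$, there are a compact $F\subset I\cap B$ and $\eta>0$ such that $\omega=\omega_0$ satisfies

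$$|\omega-\theta\lambda|(I)+\theta\,[\lambda(I\setminus F)+\eta]<\delta\,\omega(I).\tag{3.6.5}$$

By (3.6.1), the inequalities (3.6.2) and (3.6.5) define a fine neighborhood of $\mu_0$. For every $F'$ that Lemma 3.4 produces from $F$ and $\eta$,

$$\omega(I\setminus F')\le|\omega-\theta\lambda|(I)+\theta\lambda(I\setminus F'),$$

so (3.6.5) implies (3.6.3). This contradiction proves (3). Q.E.D.

**3.7. Proof of Theorem 2.3.** *Step 1.* On $T'$ we have $\tilde a(t,0)=0$. The envelope is positively homogeneous and has the Lipschitz constant $c$ in $w$. It is upper semicontinuous because it is an upper limit. The remaining requirement follows from the Lipschitz continuity of $a(\tau,\cdot)$. Thus $\tilde a$ is an upper approximation.

On $T'$, the mappings $Q$ and $Q^>$ have closed graphs and nonempty convex values of norm at most $c$. Hence $b^>$ is upper semicontinuous, and sublinear with the Lipschitz constant $c$ in $w$.

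Suppose that $a(\tau_j,\bar y(\tau_j)+\epsilon_jw_j)>0$, with $\tau_j\to t$, $\epsilon_j\downarrow0$, $w_j\to w$. Apply Lebourg's mean value theorem to the part of the segment from $\bar y(\tau_j)$ to this point that follows the last zero of $a(\tau_j,\cdot)$. We obtain a point $v_j$ of the segment with $a(\tau_j,v_j)>0$, and $\gamma_j\in\partial a(\tau_j,\cdot)(v_j)$ with $\gamma_j\cdot w_j>0$. In the limit, $b^>(t,w)\ge0$. Thus $b^>$ is an upper approximation.

Let $(b,P)$ be either $(b^>,Q^>)$ or $(\tilde a,Q)$. By sublinearity in the first case and the mean value theorem in the second,

$$b(\tau,w')-b(\tau,w)\le\max_{\xi\in P(\tau)}\xi\cdot(w'-w).$$

So the mollifications of $b(\tau,\cdot)$ have their gradients in $P(\tau)$. If $\gamma\notin P(t)$, then ${\rm dist}(\gamma,P(\tau))$ is bounded away from zero for $\tau\in T'$ near $t$, and Lemma 3.5 gives $\gamma\notin\Gamma b(t)$. This proves (i).

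*Step 2.* If $t$ is steady, then $\tilde a(t,\cdot)$ is the locally uniform limit of the functions $w\mapsto j\,a(t,\bar y(t)+w/j)$.

Let $\gamma$ be a Fréchet subgradient of $\tilde a(t,\cdot)$ at some $w$. Choose a $C^1$ function $\varphi$ with $\nabla\varphi(w)=\gamma$ such that $\tilde a(t,\cdot)-\varphi$ has a strict local minimum at $w$. The approximating functions minus $\varphi$ have local minima $w_j\to w$. Hence $\nabla\varphi(w_j)$ is a Fréchet subgradient of $a(t,\cdot)$ at $\bar y(t)+w_j/j$, and $\gamma\in\partial a(t,\cdot)(\bar y(t))$. Since the latter set is closed, (ii) follows.

*Step 3.* Let $\Lambda$ be a derivate container at $(t,\bar y(t))$, and let $3\delta={\rm dist}(\gamma,\Lambda)>0$. For each $\tau\in T'$ near $t$, there are $C^1$ functions $\phi_j$ on a neighborhood of $\bar y(\tau)$, independent of $j$, with

$$|\phi_j-a(\tau,\cdot)|\le j^{-2},\qquad|\nabla\phi_j-\gamma|\ge2\delta.$$

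Since $\tau$ is steady, the functions $w\mapsto j\phi_j(\bar y(\tau)+w/j)-\gamma\cdot w$ converge uniformly on every ball to $\tilde a(\tau,w)-\gamma\cdot w$. By Lemma 3.5, this limit is $\kappa$-passable, with $\kappa$ independent of $\tau$. Hence $\gamma\notin\Gamma\tilde a(t)$, which proves (iii). Q.E.D.
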